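# Exact Efficiency of Vote Counting in Decentralized Sequential Composite Hypothesis Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sequential test of two composite hypotheses by a network in which the sensors send one-bit votes and the fusion center adds them until the total leaves an interval. Such a test is known to be asymptotically optimal for identical sensors. We determine its best first-order performance in general networks, where the sensors may differ and the hypotheses may be nonparametric. The answer is the value of a multi-marginal optimal transport problem whose costs are the Kullback–Leibler (KL) distances to the two hypotheses. It is attained by level-triggered sampling of local Kantorovich potentials, with sensors that erase their memory after every bit. It cannot be improved by adding real-valued local statistics that use unlimited memory, provided that they obey a law of large numbers. As a consequence, vote counting matches the centralized test if and only if the hypotheses satisfy a cyclic monotonicity condition. We extend the characterization to dependent sensors with finite alphabets. Lastly, two families of models are analyzed. They include networks in which no sensor can test the hypotheses by itself and voting is nevertheless optimal, and networks in which every voting rule has efficiency zero.

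## I. Introduction

In a decentralized sequential test, sensors summarize their samples for a fusion center, which decides when to stop and which hypothesis to accept [1], [2]. A particularly economical design is level-triggered sampling (LTS). Each sensor runs a local sequential test, transmits the outcome as one bit, and starts afresh. The fusion center keeps a single counter, which every bit moves up or down. This design was proposed in [3], and its asymptotic optimality for simple hypotheses was established in [4]; see also [5].

For composite hypotheses, Li, Li, Wang and Liu [6] let each sensor run a generalized sequential probability ratio test (GSPRT) [7]. They showed that the counter again attains the centralized expected sample size to first order. Their sensors are identical, so the null distribution that is hardest to reject is the same for each sensor as for the whole network. Fellouris and Tartakovsky [8] treated a network in which an unknown subset of sensors is affected and the null hypothesis is simple.

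The general case is different. Suppose that the sensors have unequal gains and share an unknown interference level or noise power. Then what one sensor observes under the alternative may be exactly what it would observe under some null distribution. Its GSPRT has no drift, although the centralized test has no difficulty. It is not clear whether the fault lies with the local test or with the counter. The same question arises whenever local evidence is added, for instance when sites multiply their e-processes [9].

In this work we determine what addition can achieve. The contributions are as follows.

1. Theorem 1 gives the exact region of first-order expected sample sizes, at all parameter values simultaneously. The whole region is attained with one-bit messages at vanishing frequency.
2. Theorem 2 gives a necessary and sufficient condition for centralized performance. For the one-sided test, the alternative must be *cyclically monotone*: reshuffling the sensors' distributions among finitely many alternatives must never reduce their total KL distance to the null. Identical sensors are one special case.
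3. Theorem 3 extends both results to dependent sensors.
4. Section V makes the condition explicit. For scalar sensors with a shared nuisance parameter, it says that the alternatives are totally ordered. For the comparison of two Gaussian vectors, it says that one mean is a subgradient of a convex function at the other.

The transport tools that we use are classical. Multi-marginal duality is due to Kellerer [10], and costs of our type occur in barycenter problems [11], [12]. The passage from cyclic monotonicity to potentials is due to Rockafellar [13] for the inner product and to Griessler [14] for many marginals. We need a two-sided version and prove it below. Multi-marginal duality has also been used to merge arbitrarily dependent e-values [9, Ch. 11], where the couplings model unknown dependence of the data. Here they couple the *parameters*. To our knowledge, this connection with decentralized testing is new.

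Section II formulates the problem, and Section III gives the centralized benchmark. Section IV presents the test and its analysis. Section V treats specific models, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Statement

Sensor $\ell\in\{1,\dots,L\}$ observes $y^\ell_1,y^\ell_2,\dots$, drawn from a density $q_\ell$ in a set $K_\ell$. Until Section IV-D, the samples are independent over time and across sensors. The state of the network is $q=(q_1,\dots,q_L)\in K\triangleq K_1\times\dots\times K_L$, and we test

$$\mathcal H_0:\ q\in\Gamma\qquad\text{versus}\qquad\mathcal H_1:\ q\in\Theta. \tag{1}$$

For each sensor we assume that there is a measurable weight function $w_\ell\ge1$ for which the following conditions hold.

- **A1)** The members of $K_\ell$ are positive and define distinct distributions. The distance $\rho(p,q)=\sup_y|\log p(y)-\log q(y)|/w_\ell(y)$ is finite on $K_\ell$ and makes it compact.
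- **A2)** $\sup_{q\in K_\ell}\mathbb E_q e^{\epsilon_0w_\ell}<\infty$ for some $\epsilon_0>0$.
- **A3)** If $p,q\in K_\ell$ and $0\le s\le1$, the density proportional to $p^{1-s}q^s$ belongs to $K_\ell$.
- **A4)** $\Gamma$ and $\Theta$ are disjoint nonempty compact subsets of $K$.

These conditions cover a minimal exponential family whose natural parameter ranges over a compact convex subset of the interior of its domain. They also cover nonparametric classes, such as the densities on $[0,1]$ whose logarithms have a bounded Hölder seminorm. No smoothness in a parameter is required, although A2 is a stronger tail condition than that of [6]. The sets $\Gamma$ and $\Theta$ need not be convex, and their projections onto a sensor may overlap.

A test $(\mathsf T,\delta)$ must satisfy

$$\sup_{\gamma\in\Gamma}\mathbb P_\gamma(\delta=1)\le\alpha,\qquad \sup_{\theta\in\Theta}\mathbb P_\theta(\delta=0)\le\beta. \tag{2}$$

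In an *additive test*, sensor $\ell$ reports a real number $V^\ell_t$, computed from its own samples up to time $t$ and from private randomness. The fusion center uses

$$V_t\triangleq\sum_{\ell=1}^LV^\ell_t,\qquad \mathsf T\triangleq\inf\{t:V_t\notin(-B,A)\}. \tag{3}$$

It decides $\delta=1$ at the upper threshold and $\delta=0$ at the lower one. We consider sequences of such tests that satisfy (2) as $\alpha,\beta\to0$, with

$$A\sim\log(1/\alpha),\qquad B\sim\kappa\log(1/\beta). \tag{4}$$

The first relation fixes the unit of $V_t$. The constant $\kappa>0$ is a design parameter, equal to one in [6]. We also consider *one-sided* tests, in which $B=\infty$ and sampling stops only to reject $\mathcal H_0$.

**Definition 1.** A sequence of additive tests is *regular* if, for every $\ell$ and every $q\in K_\ell$, there is a real number $\mu_\ell(q)$ such that

$$\sup_{t\ge1}\frac{|V^\ell_t-t\mu_\ell(q)|}{t+\min(A,B)}\to0\quad\text{in }\mathbb P_q\text{-probability}. \tag{5}$$

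The local rules may change with $\alpha$ and $\beta$. If they do not, (5) holds whenever $V^\ell_t/t$ converges almost surely to a constant. By the renewal–reward theorem, this includes *every* fixed LTS design, whatever its local stopping rule, local decision and vote weights. It also includes any local generalized log-likelihood ratio or log e-process that has a growth rate.

**Definition 2.** Let $R$ be a positive continuous function on $\Gamma\cup\Theta$. A sequence of tests has *efficiency $e$ relative to $R$* if, for all $\theta\in\Theta$ and $\gamma\in\Gamma$,

$$\liminf\frac{\log(1/\alpha)}{\mathbb E_\theta\mathsf T}\ge eR(\theta),\qquad \liminf\frac{\log(1/\beta)}{\mathbb E_\gamma\mathsf T}\ge eR(\gamma). \tag{6}$$

We write $e_\kappa(R)$ for the supremum of the efficiencies of regular additive tests satisfying (4), with $\sup\emptyset=0$. We write $e_+(R)$ for the corresponding supremum over one-sided tests, for which only the first inequality is required.

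The achievable performance profiles are thus the functions $R$ with $e_\kappa(R)\ge1$.

## III. Centralized Benchmark

Let $D(q\|p)=\sum_\ell D(q_\ell\|p_\ell)$ be the KL divergence per time step, and define on all of $K$

$$I(q)\triangleq\min_{\gamma\in\Gamma}D(q\|\gamma),\qquad J(q)\triangleq\min_{\theta\in\Theta}D(q\|\theta). \tag{7}$$

The divergence is jointly continuous. Indeed, $|\log p-\log p'|\le\rho(p,p')w_\ell$ and $|p'-p|\le p\,(e^{\rho(p,p')w_\ell}-1)$, and A2 controls the resulting integrals. Hence $I$ and $J$ are continuous, and they vanish exactly on $\Gamma$ and on $\Theta$, respectively.

Wald's lower bound [15] states that every test satisfying (2), with access to all samples, has

$$I(\theta)\,\mathbb E_\theta\mathsf T\ge(1-\beta)\log(1/\alpha)-\log2,\qquad J(\gamma)\,\mathbb E_\gamma\mathsf T\ge(1-\alpha)\log(1/\beta)-\log2. \tag{8}$$

The benchmark profile is therefore $R^*\triangleq I$ on $\Theta$ and $R^*\triangleq J$ on $\Gamma$. A centralized test attains it: regard the network as one sensor with weight $\sum_\ell w_\ell$, and apply Theorem 1 below with $\Phi=I-\kappa J$.

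We abbreviate $e_\kappa\triangleq e_\kappa(R^*)$ and $e_+\triangleq e_+(R^*)$. These numbers are the best worst-case efficiencies of additive fusion relative to the centralized test.

## IV. Decentralized Test Based on Vote Counting

### A. Level-Triggered Sampling of a Local Potential

Sensor $\ell$ is given a continuous function $\mu_\ell:K_\ell\to\mathbb R$, called its *potential*, and an integer level $a$. It estimates its own distribution and converts the estimate into a rate of voting.

**Algorithm 1a: Repeated test at sensor $\ell$**

1. Erase the memory and set $t\leftarrow0$.
2. Take a sample and set $t\leftarrow t+1$. Let $\hat q_t$ be a maximum likelihood estimate in $K_\ell$ from the $t$ stored samples. Set $S_t\leftarrow t\,\mu_\ell(\hat q_t)$.
3. If $S_t\ge a$, send $+1$ and go to line 1. If $S_t\le-a$, send $-1$ and go to line 1.
4. If $t=a^2$, go to line 1 without sending. Otherwise go to line 2.

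**Algorithm 1b: Counter at the fusion center**

1. Set $V\leftarrow0$.
2. In each time step, add $a$ times the sum of the received bits to $V$.
3. Stop when $V\ge A$ and decide $\mathcal H_1$, or when $V\le-B$ and decide $\mathcal H_0$.

A measurable choice of $\hat q_t$ exists by compactness and continuity of the likelihood. Each sensor sends at most $\|\mu_\ell\|_\infty/a$ bits per sample. The fusion center need not know who sent a bit.

### B. Choice of the Potentials

Call a function on $K$ *additive* if it has the form $\Phi(q)=\sum_\ell\mu_\ell(q_\ell)$. For large $a$, the counter has drift close to $\Phi(q)$ in state $q$. To achieve efficiency $e$, we need

$$\Phi\ge eR\ \text{ on }\Theta,\qquad \Phi\le-e\kappa R\ \text{ on }\Gamma. \tag{9}$$

Under the null hypothesis, the samples imitate a state $q$ for $t$ steps with probability about $e^{-tI(q)}$. During that time the counter gains $t\Phi(q)$. Error control under the two hypotheses therefore calls for

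$$-\kappa J\le\Phi\le I\quad\text{on all of }K. \tag{10}$$

For one-sided tests, we retain only the first inequality of (9) and the upper bound in (10).

Let $I_\ell(q_\ell)\triangleq\min_{\gamma\in\Gamma} D(q_\ell\|\gamma_\ell)$, and define $J_\ell$ similarly. The local statistic of [6] grows at rate $I_\ell-J_\ell$, and the sum of these rates satisfies (10) with $\kappa=1$. However, (10) constrains only the sum. A sensor may vote faster than its own evidence justifies, as long as other sensors cancel the excess under every null distribution. This freedom is the source of the gain.

### C. Performance Analysis

For finite nonnegative Borel measures on $K$, write $\pi\simeq\pi'$ if they have the same marginal on every $K_\ell$.

**Theorem 1.** *Under A1–A4, for every positive continuous $R$ and every $\kappa>0$,*

$$e_\kappa(R)=\inf\ \frac{\int I\,d\pi_1+\kappa\int J\,d\pi_0}{\int R\,d\nu_1+\kappa\int R\,d\nu_0}. \tag{11}$$

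*The infimum is over finite nonnegative measures $\nu_1$ on $\Theta$ and $\nu_0$ on $\Gamma$, not both zero, and $\pi_0,\pi_1$ on $K$, such that*

$$\nu_1+\pi_0\simeq\nu_0+\pi_1. \tag{12}$$

*The number $e_\kappa(R)$ also equals the supremum of those $e\ge0$ for which a bounded Borel additive function satisfies (9)–(10).*

*Moreover, let $0<e<e_\kappa(R)$. There are continuous potentials such that, for every sufficiently large $a$, Algorithm 1 with $A=\log(1/\alpha)$ and $B=\kappa\log(1/\beta)$ has the following property. For all sufficiently small $\alpha,\beta$, it satisfies (2) and*

$$\mathbb E_\theta\mathsf T\le\frac{\log(1/\alpha)}{eR(\theta)},\qquad \mathbb E_\gamma\mathsf T\le\frac{\log(1/\beta)}{eR(\gamma)}\qquad\text{for all }\theta\in\Theta,\ \gamma\in\Gamma. \tag{13}$$

*The same statements hold for one-sided tests, with $\nu_0=\pi_0=0$ in (11) and only the first bound in (13).*

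*Proof.* See Appendix A. ∎

Thus one-bit messages and repeated erasure of memory cost nothing to first order. Any loss is caused by addition itself. If $e_\kappa(R)>0$, letting $e\uparrow e_\kappa(R)$ and $a\to\infty$ slowly as $\alpha,\beta\to0$ yields a single sequence of tests with efficiency $e_\kappa(R)$ and vanishing message frequency.

In the one-sided case, (11) reads

$$e_+=\inf_{\nu}\ \frac{\min_{\pi\simeq\nu}\int I\,d\pi}{\int I\,d\nu}, \tag{14}$$

where $\nu$ ranges over the priors on $\Theta$. The numerator is the optimal transport cost for the marginals of $\nu$. The denominator is the cost of the coupling $\nu$ itself. Note that $e_\kappa\le e_+\le1$.

Optimality can be decided from finite configurations. Call two finite lists of points of $K$ *rearrangements* of each other if, for every $\ell$, their $\ell$th coordinates form the same multiset.

**Theorem 2.** *Assume A1–A4.*

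*(a) We have $e_+=1$ if and only if $\Theta$ is $I$-cyclically monotone, that is,*

$$\sum_iI(\theta^i)\le\sum_iI(q^i) \tag{15}$$

*for every finite list $(\theta^i)$ in $\Theta$ and every rearrangement $(q^i)$ of it.*

*(b) We have $e_\kappa=1$ if and only if*

$$\sum_iI(\theta^i)+\kappa\sum_jJ(\gamma^j)\le\sum_kI(q^k)+\kappa\sum_mJ(p^m) \tag{16}$$

*for all finite, possibly empty, lists $\theta^i\in\Theta$, $\gamma^j\in\Gamma$ and $q^k,p^m\in K$ such that the joint list $(\theta^i,p^m)$ is a rearrangement of the joint list $(\gamma^j,q^k)$.*

*Proof.* See Appendix B. ∎

The opposite extreme has an equally simple description.

**Corollary 1.** *Each of $e_\kappa$ and $e_+$ is zero if and only if there are priors $\nu_0$ on $\Gamma$ and $\nu_1$ on $\Theta$ with $\nu_0\simeq\nu_1$.*

*Proof.* If such priors exist, taking $\nu=\nu_1$ and $\pi=\nu_0$ in (14) gives $e_\kappa\le e_+=0$.

Otherwise, the tuples of marginals of priors on $\Gamma$ and on $\Theta$ form two disjoint convex weakly compact sets. Separating them and adding a constant gives a continuous additive $\Psi$ that is positive on $\Theta$ and negative on $\Gamma$. The function $I$ has a positive minimum on $\{\Psi\ge0\}$, and $J$ has a positive minimum on $\{\Psi\le0\}$. Hence a small positive multiple of $\Psi$ satisfies (9)–(10) with some $e>0$. ∎

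**Corollary 2.** *(a) If $I=\sum_\ell I_\ell$ on $\Theta$ and $J=\sum_\ell J_\ell$ on $\Gamma$, then $e_\kappa=1$ for every $\kappa$. This covers identical sensors and simple hypotheses.*

*(b) If $\Gamma$ is a single point, then $e_\kappa\to1$ as $\kappa\to0$. If $\Theta$ is a single point, then $e_\kappa\to1$ as $\kappa\to\infty$.*

*Proof.* For (a), take $\mu_\ell=I_\ell-\kappa J_\ell$, and use $\sum_\ell I_\ell\le I$ and $\sum_\ell J_\ell\le J$.

For (b), let $\Gamma=\{\gamma\}$, so that $I$ is additive. Fix $0<\epsilon<1$. The compact set $\{J\le(1-\epsilon)J(\gamma)\}$ contains $\Theta$, and $I$ has a minimum $\zeta>0$ on it. If $\kappa J(\gamma)\le\epsilon\zeta$, then $\Phi=I-\kappa(1-\epsilon)J(\gamma)$ satisfies (9)–(10) with $e=1-\epsilon$. The second claim follows by exchanging the hypotheses and replacing $\kappa$ by $1/\kappa$. ∎

Condition (16) is stronger than cyclic monotonicity of the two hypotheses separately. For distinct densities $f$ and $h$, take $\Gamma=\{(h,h)\}$ and $\Theta=\{(f,h),(h,f)\}$. Each hypothesis is cyclically monotone for its own cost, because $I$ is additive and $\Gamma$ is a point. But the two alternatives rearrange into $(h,h)$ and $(f,f)$, so (11) gives

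$$e_\kappa\le\frac{2D(f\|h)}{2D(f\|h)+\kappa D(h\|f)}.$$

For a Gaussian mean shift and the usual choice $\kappa=1$, the efficiency is at most $2/3$. By Corollary 2, unequal scaling of the two thresholds removes this loss in the limit.

### D. Dependent Sensors

Now let the sensors have finite alphabets, and let their joint sample be i.i.d. over time. The hypotheses are compact sets $\Gamma'$ and $\Theta'$ of strictly positive joint distributions. Let $K_\ell$ be the full probability simplex of sensor $\ell$. Let $\Gamma,\Theta\subset K$ be the sets of tuples of marginals of $\Gamma'$ and $\Theta'$, assumed disjoint. Replace (7) by

$$I(q)\triangleq\min\{D(Q\|P):\ P\in\Gamma',\ Q\text{ has marginals }q\}, \tag{17}$$

and define $J$ from $\Theta'$ in the same way. This is the zero-rate exponent of [16], [17]. In (6), $R$ is evaluated at the marginals of the true distribution.

**Theorem 3.** *With these definitions, Theorems 1 and 2 remain valid, with Algorithm 1a replaced by a one-bit rule that works on synchronized blocks of samples.*

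*Proof.* See Appendix C. ∎

Here $e_\kappa$ is measured against (17). Centralized performance requires in addition that $\min_{P\in\Gamma'}D(Q\|P)$ equal the value of $I$ at the marginals of $Q$ for every $Q\in\Theta'$, and likewise with the hypotheses exchanged.

## V. Applications

We return to independent sensors and examine the one-sided condition. Every upper bound on $e_+$ also applies to two-sided tests with any $\kappa$.

### A. Scalar Sensors with a Shared Nuisance Parameter

Let $K_\ell$ be a one-parameter exponential family with natural parameter $\eta$ and cumulant function $\psi_\ell$. We identify a member with the mean $q_\ell$ of its sufficient statistic. Under the null, the natural parameters are $\eta_\ell(s)$, where $s\in[0,1]$ is unknown and each $\eta_\ell$ is continuously differentiable with $\eta_\ell'>0$. Then $I(q)=\min_sF(q,s)$, where

$$F(q,s)=\sum_\ell\big[\psi_\ell^*(q_\ell)-q_\ell\,\eta_\ell(s)+\psi_\ell(\eta_\ell(s))\big]$$

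and $\psi_\ell^*$ is the convex conjugate of $\psi_\ell$.

**Proposition 1.** *If $\Theta$ is totally ordered coordinatewise, then $e_+=1$. The converse holds if $F(\theta,\cdot)$ has a minimizer in $(0,1)$ for every $\theta\in\Theta$.*

*Proof.* We use the standard rearrangement argument for one-dimensional transport [18]. Let $\theta^1\le\dots\le\theta^n$, and let $(q^i)$ be a rearrangement. Choose minimizers $s^i$ of $F(q^i,\cdot)$, and relabel the $q^i$ so that $s^1\le\dots\le s^n$. For each $\ell$, the rearrangement inequality gives $\sum_iq^i_\ell\eta_\ell(s^i)\le\sum_i\theta^i_\ell\eta_\ell(s^i)$. Therefore

$$\sum_iI(q^i)=\sum_iF(q^i,s^i)\ge\sum_iF(\theta^i,s^i)\ge\sum_iI(\theta^i),$$

which is (15).

Conversely, let $\theta,\theta'$ be incomparable, with interior minimizers $s\le s'$. Let $u$ and $u'$ be their coordinatewise minimum and maximum. The same inequality gives $F(u,s)+F(u',s')\le I(\theta)+I(\theta')$. Since $\partial_sF(\theta,s)=0$ and $u\ne\theta$,

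$$\partial_sF(u,s)=\sum_\ell(\theta_\ell-u_\ell)\,\eta_\ell'(s)>0.$$

Hence $I(u)<F(u,s)$, and the pair $(u,u')$ violates (15). ∎

*Source versus interferer.* Let the samples be Gaussian with unit variance. The vector of means is $su$ under $\mathcal H_0$ and $rv$ under $\mathcal H_1$. The gain vectors $u,v$ are known, have positive entries and are not proportional, and $\|u\|=1$. The amplitudes $s$ and $r>0$ range over compact intervals.

Suppose that the range of $s$ is wide enough to contain every $rv_\ell/u_\ell$ and every $r\langle u,v\rangle$. Then every local alternative is also a local null, so all local GSPRTs have zero drift under $\mathcal H_1$. Nevertheless, $e_+=1$. Explicit potentials are

$$\mu_\ell(q_\ell)=\frac12\Big(1-\langle u,v\rangle\frac{u_\ell}{v_\ell}\Big)q_\ell^2 .$$

Indeed, $I(q)\ge\frac12(\|q\|^2-\langle u,q\rangle^2)\ge\Phi(q)$ by the Cauchy–Schwarz inequality, with equality on $\Theta$. Sensors that favor the source vote for $\mathcal H_1$ in proportion to the squared mean that they estimate, and the others vote against it.

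*Spectrum sensing with unknown noise power.* Let the samples be centered Gaussian. Their variances are all equal to $\sigma$ under $\mathcal H_0$ and equal to $\sigma+g_\ell p$ under $\mathcal H_1$, where the gains $g_\ell>0$ are not all equal. Suppose that under $\mathcal H_1$ both $\sigma$ and $p>0$ range over nondegenerate compact intervals, and that the null range of $\sigma$ contains all the resulting variances in its interior.

Then $\Theta$ contains incomparable points, so $e_+<1$. On the other hand, under any prior on $\Theta$, two sensors with different gains have different expected variances. This is impossible under a prior on $\Gamma$, so Corollary 1 gives $e_\kappa>0$. A counter can thus overcome the noise uncertainty, but not at the centralized speed.

### B. Comparing Two Gaussian Vectors

Let two sensors observe Gaussian vectors in $\mathbb R^d$ with identity covariance and means $q_1,q_2$ in a closed ball. The null hypothesis is $q_1=q_2$, so $I(q)=\|q_1-q_2\|^2/4$.

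Condition (15) is now ordinary cyclic monotonicity. Rockafellar's theorem [13] states that a set of pairs is cyclically monotone exactly when it lies in the graph of the subdifferential of a proper convex function. Hence

$$e_+=1\iff\theta_2\in\partial\varphi(\theta_1)\ \text{ on }\Theta\ \text{ for some proper convex }\varphi.$$

In particular, let the alternative be $\theta_2=M\theta_1$, with $\theta_1$ ranging over a set that has an interior point. Then voting is optimal exactly when $M$ is symmetric and positive semidefinite.

The loss can also be computed when the condition fails. Identify $\mathbb R^2$ with $\mathbb C$. Let $\theta_2=z\theta_1$ for a known $z\notin\{0,1\}$, with $\theta_1$ in a closed annulus centered at the origin and not containing it. Then

$$e_+=\frac{(1-|z|)^2}{|1-z|^2}. \tag{18}$$

For the upper bound, use (14) with $\theta_1$ uniform on a circle and with $\pi$ the law of $(\theta_1,|z|\theta_1)$. For the lower bound, take $\mu_1=(1-|z|)|q_1|^2/4$ and $\mu_2=(1-1/|z|)|q_2|^2/4$. Then

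$$I-\Phi=\frac{\big||z|q_1-q_2\big|^2}{4|z|}\ge0,$$

and $\Phi=(1-|z|)^2|\theta_1|^2/4$ on $\Theta$.

A counter therefore detects a pure gain mismatch at the centralized speed. For a pure phase mismatch, its efficiency is zero.

## VI. Conclusions

We have characterized the first-order performance of additive fusion in sequential composite testing. The optimal local statistics are Kantorovich potentials, and one-bit level-triggered sampling of these potentials attains the entire performance region. Centralized performance is possible exactly under a cyclic monotonicity condition, which explains the known optimality for identical sensors.

The converse concerns regular additive tests. It does not apply to a fusion center that uses feedback, curved stopping boundaries, or the identities and arrival times of individual messages. Higher-order terms, and dependent sensors with general alphabets, are not treated here.

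## Appendix

### A. Proof of Theorem 1

Let $\bar e$ be the right-hand side of (11). It is finite, as is seen by taking $\nu_1=\pi_1$ to be a point mass. We show that any regular test gives a solution of (9)–(10), that any solution has $e\le\bar e$, and that Algorithm 1 achieves every $e<\bar e$. For one-sided tests, the steps involving $B$ or $J$ are omitted.

**1) Converse.** Consider a regular sequence with efficiency $e>0$, and let $\Phi=\sum_\ell\mu_\ell$ be given by (5). For any $q\in K$ and $0<\eta<1$, with $\mathbb P_q$-probability tending to one,

$$|V_t-t\Phi(q)|\le\eta\,(t+\min(A,B))\quad\text{for all }t. \tag{19}$$

Suppose that $\Phi(q)>0$. Fix $\epsilon>0$, and put $n=\lceil(1+\epsilon)A/\Phi(q)\rceil$. If $\eta$ is small, (19) implies that $V_t>-B$ for all $t$ and that $V_n\ge A$. Thus the event $E=\{\mathsf T\le n,\ \delta=1\}$ has $\mathbb P_q(E)\to1$, whereas $\mathbb P_\gamma(E)\le\alpha$. By data processing,

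$$nD(q\|\gamma)\ge\mathbb P_q(E)\log(1/\alpha)-\log2\qquad\text{for every }\gamma\in\Gamma.$$

Dividing by $A$, passing to the limit and letting $\epsilon\to0$ gives $\Phi(q)\le I(q)$. If $\Phi(q)<0$, the same argument at the lower threshold gives $-\Phi(q)\le\kappa J(q)$. This proves (10).

Under $\theta\in\Theta$, with probability tending to one, (19) holds and the test does not decide $\mathcal H_0$. On this event,

$$\mathsf T\ge\frac{(1-\eta)A}{\max(\Phi(\theta),0)+\eta}.$$

Hence (6) forces $\Phi(\theta)\ge eR(\theta)$. Similarly, $\Phi(\gamma)\le-e\kappa R(\gamma)$. This proves (9).

Each $\mu_\ell$ is Borel, because $\arctan\mu_\ell(q)$ is the pointwise limit of the continuous functions $q\mapsto\mathbb E_q\arctan(V^\ell_t/t)$ with $t=\lceil A\rceil$. Fixing the other coordinates in (10) shows that $\mu_\ell$ is bounded.

In the one-sided case, this gives only an upper bound $\mu_\ell\le C$, with $C\ge0$. We then replace $\mu_\ell$ by $\max(\mu_\ell,-(L-1)C)$. This preserves $\Phi\ge eR$. It also preserves $\Phi\le I$, because the new sum is nonpositive wherever a summand has changed.

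Finally, let $\Phi$ be any bounded Borel additive solution of (9)–(10). Its integrals against the two sides of (12) are equal, so

$$e\!\int\! R\,d\nu_1-\kappa\!\int\! J\,d\pi_0\le-e\kappa\!\int\! R\,d\nu_0+\int\! I\,d\pi_1 . \tag{20}$$

Therefore $e\le\bar e$.

**2) Existence of continuous potentials.**

**Lemma 1.** *If $0<e<\bar e$, there is a continuous additive function that satisfies all inequalities in (9)–(10) strictly.*

*Proof.* Let $\Omega$ be the disjoint union of $\Theta$, $\Gamma$ and two copies of $K$. For a continuous additive $\Phi$, define $G_\Phi$ on these four pieces as

$$\bar eR-\Phi,\qquad \Phi+\bar e\kappa R,\qquad \Phi-I,\qquad -\kappa J-\Phi .$$

The probability measures $\xi$ on $\Omega$ form a convex weakly compact set. The integral $\int G_\Phi\,d\xi$ is affine and continuous in each of $\Phi$ and $\xi$. Sion's minimax theorem [19] gives

$$\inf_\Phi\max_\Omega G_\Phi=\max_\xi\inf_\Phi\int G_\Phi\,d\xi .$$

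Write $\xi=(\nu_1,\nu_0,\pi_1,\pi_0)$. The inner infimum is $-\infty$ unless (12) holds. If (12) holds, the integral does not depend on $\Phi$, and it is nonpositive by the definition of $\bar e$. So for every $\epsilon>0$ there is a continuous additive $\Phi_\epsilon$ with $G_{\Phi_\epsilon}\le\epsilon$.

In the one-sided case, $\Phi_\epsilon-2\epsilon$ proves the lemma when $\epsilon$ is small.

In the two-sided case, fix $\epsilon_1$ so small that $\Phi_{\epsilon_1}$ is positive on $\Theta$ and negative on $\Gamma$. The function $I$ has a positive minimum on $\{\Phi_{\epsilon_1}\ge0\}$, and $J$ has one on $\{\Phi_{\epsilon_1}\le0\}$. Hence a small positive multiple $\Psi$ of $\Phi_{\epsilon_1}$ satisfies $-\kappa J<\Psi<I$. By compactness, both inequalities hold with a margin $\zeta>0$.

Now take $(1-\eta)\Phi_\epsilon+\eta\Psi$, with $\eta$ small and then $\epsilon<\eta\zeta$ small. It satisfies (10) strictly. It satisfies (9) strictly because $e<\bar e$ and $\min R>0$. ∎

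**3) Analysis of one run.** Fix the potentials of Lemma 1, and let $C\ge1$ bound all $|\mu_\ell|$. A *run* of Algorithm 1a lasts from one erasure to the next. Let $\tau$ be its length, and let $v\in\{a,-a,0\}$ be its contribution to the counter. The runs of a sensor are i.i.d., and

$$a/C\le\tau\le a^2. \tag{21}$$

For $\lambda\in\mathbb R$ and $q\in K_\ell$, define

$$c_\ell(\lambda,q)\triangleq\max_{p\in K_\ell}\,[\lambda\mu_\ell(p)-D(p\|q)],$$

and note that $|c_\ell(\lambda,q)|\le|\lambda|C$.

**Lemma 2.** *Fix $\lambda\in\mathbb R$ and $\eta>0$. For all sufficiently large $a$ and all $q\in K_\ell$,*

$$\mathbb E_q\exp\big\{\lambda v-(c_\ell(\lambda,q)+\eta)\tau\big\}\le1. \tag{22}$$

*Proof.* Extend the samples of the run to an infinite i.i.d. sequence. Put $Z_t=\sum_{i\le t}\log(\hat q_t(y_i)/q(y_i))$, with $Z_0=S_0=0$, and write $c=c_\ell(\lambda,q)$.

By A3, the density proportional to $\hat q_t^{\,1-s}q^s$ lies in $K_\ell$. The right derivative of its log-likelihood at $s=0$ is $-Z_t+tD(\hat q_t\|q)$, where A2 justifies differentiation of the normalizing constant. This derivative is nonpositive, since $\hat q_t$ is a maximizer. We obtain the Pythagorean inequality $tD(\hat q_t\|q)\le Z_t$ (cf. [20]), and hence

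$$\lambda S_t\le tc+Z_t. \tag{23}$$

Next, let $\eta'=\eta/4$. By A2 and Jensen's inequality, there is $r>0$ such that $\mathbb E_pe^{rw_\ell}\le e^{\eta'}$ for all $p\in K_\ell$. If $p_1,\dots,p_M$ is an $r$-net of $K_\ell$, then

$$\mathbb E_qe^{Z_t}=\int\max_{p\in K_\ell}\prod_{i\le t}p(y_i)\le\sum_{j=1}^M\big(\mathbb E_{p_j}e^{rw_\ell}\big)^t\le Me^{\eta't}. \tag{24}$$

If a bit is sent, $v$ lies between $S_{\tau-1}$ and $S_\tau$, whatever the overshoot. If no bit is sent, $|v-S_\tau|<a=\tau/a$. In both cases, (23) gives

$$\lambda v-c\tau\le\max(Z_{\tau-1},Z_\tau)+|\lambda|C+|\lambda|\tau/a .$$

For $a\ge|\lambda|/\eta'$, it follows from (21) that

$$e^{\lambda v-(c+\eta)\tau}\le e^{|\lambda|C-\eta'a/C}\sum_{t\ge0}e^{Z_t-2\eta't}.$$

By (24), the expectation of the right-hand side is at most $e^{|\lambda|C-\eta'a/C}M/(1-e^{-\eta'})$. This is below one for large $a$, uniformly in $q$. ∎

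**4) Error probabilities.** By strictness and compactness, there are $\lambda>1$ and $\zeta>0$ with $\lambda\Phi\le I-\zeta$. Thus, for every $\gamma\in\Gamma$,

$$\sum_\ell c_\ell(\lambda,\gamma_\ell)=\max_{q\in K}\,[\lambda\Phi(q)-D(q\|\gamma)]\le-\zeta .$$

Put $c'_\ell=c_\ell(\lambda,\gamma_\ell)+\zeta/L$, so that $\sum_\ell c'_\ell\le0$. The individual $c'_\ell$ may have either sign.

As in [6], we bound the counter by a sum of independent suprema. Let

$$W_\ell=\sup_{n\ge0}\sum_{i\le n}(\lambda v_i-c'_\ell\tau_i),$$

where $i$ indexes the runs of sensor $\ell$. For large $a$, Lemma 2 and the maximal inequality for nonnegative supermartingales give $\mathbb P_\gamma(W_\ell\ge x)\le e^{-x}$ for $x\ge0$.

The runs completed by time $t$ contain between $t-a^2$ and $t$ samples. Hence $\lambda V^\ell_t\le W_\ell+c'_\ell t+|c'_\ell|a^2$. Summing over the sensors yields

$$\lambda\sup_tV_t\le\sum_\ell W_\ell+C_1,$$

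where $C_1$ does not depend on $\gamma$ or $A$.

Choose $s\in(1/\lambda,1)$. The $W_\ell$ are independent, and $\mathbb E_\gamma e^{sW_\ell}\le1/(1-s)$. Therefore

$$\mathbb P_\gamma(\delta=1)\le(1-s)^{-L}e^{sC_1}e^{-s\lambda A}\le e^{-A}=\alpha$$

for large $A$, uniformly in $\gamma$. Applying the same argument to $-\Phi/\kappa<J$ gives $\mathbb P_\theta(\delta=0)\le e^{-B/\kappa}=\beta$.

**5) Expected sample sizes.** The drift of sensor $\ell$ is $m_\ell(q)=\mathbb E_qv/\mathbb E_q\tau$. We claim that $m_\ell\to\mu_\ell$ uniformly as $a\to\infty$.

Fix $\epsilon>0$. By compactness, there is $\zeta'>0$ such that $|\mu_\ell(p)-\mu_\ell(q)|\ge\epsilon$ implies $D(p\|q)\ge\zeta'$. For $\lambda=\pm\zeta'/(2C)$, this gives

$$c_\ell(\lambda,q)\le\lambda\mu_\ell(q)+|\lambda|\epsilon.$$

Take $\eta=|\lambda|\epsilon$ in (22) and apply Jensen's inequality. The two signs of $\lambda$ yield $|m_\ell(q)-\mu_\ell(q)|\le2\epsilon$, which proves the claim.

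Since (9) is strict, there is $\zeta''>0$ such that, for all large $a$,

$$\sum_\ell m_\ell(\theta_\ell)\ge eR(\theta)+\zeta''\quad\text{on }\Theta. \tag{25}$$

We now use Wald's identity in the form introduced in [4]. Let $\mathsf T_k=\min(\mathsf T,k)$, and let $N_\ell$ be the number of runs that sensor $\ell$ completes by time $\mathsf T_k$. The event $\{i\le N_\ell+1\}$ depends only on the first $i-1$ runs of this sensor and on the other sensors. It is therefore independent of run $i$, and

$$\mathbb E_\theta\sum_{i\le N_\ell+1}\big(v_i-m_\ell(\theta_\ell)\tau_i\big)=0 .$$

Consequently, $|\mathbb E_\theta V^\ell_{\mathsf T_k}-m_\ell(\theta_\ell)\mathbb E_\theta\mathsf T_k|\le a+Ca^2$. We also have $V_{\mathsf T_k}\le A+La$. Summing over $\ell$, using (25) and letting $k\to\infty$, we obtain

$$\mathbb E_\theta\mathsf T\le\frac{A+L(2a+Ca^2)}{eR(\theta)+\zeta''}.$$

This is at most $A/(eR(\theta))$ for large $A$, uniformly in $\theta$. The bound under $\Gamma$ is symmetric.

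For fixed $a$, the tests are regular by the renewal–reward theorem. Hence $e_\kappa(R)\ge\bar e$, which completes the proof. ∎

### B. Proof of Theorem 2

Necessity follows by using counting measures in (11). For sufficiency, we first construct exact potentials and then approximate them by continuous ones. We prove (b). For (a), omit the inequalities involving $J$ or $\Gamma$.

**1) Exact potentials.** Consider the linear system

$$\Phi\ge I\ \text{ on }\Theta,\qquad \Phi\le-\kappa J\ \text{ on }\Gamma,\qquad -\kappa J\le\Phi\le I\ \text{ on }K, \tag{26}$$

whose unknowns are the values $\mu_\ell(x)$, $x\in K_\ell$. Fix $\theta^0\in\Theta$, and restrict the system to a finite product set containing $\theta^0$.

If the restricted system were infeasible, Farkas' lemma would give a nonnegative combination of its inequalities in which the unknowns cancel and a contradiction remains. The coefficients of the unknowns are integers, so the cone of cancelling combinations is generated by integer vectors. One of these generators is then also contradictory. Listing each point with its integer multiplicity gives a violation of (16). Thus every such restricted system is feasible.

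By adding constants with sum zero, normalize each solution so that $\mu_\ell(\theta^0_\ell)=I(\theta^0)/L$. Varying one coordinate of $\theta^0$ in (26) bounds all its values, independently of the finite set. In case (a), this gives an upper bound, and the truncation in part 1 of Appendix A supplies a lower bound. Tychonoff's theorem now gives bounded functions $\mu_\ell$ that satisfy all of (26).

**2) Continuous approximation.** Let $\omega$ be a common modulus of continuity of $I$ and $\kappa J$ for the maximum of the coordinate distances. Take $\theta\in\Theta$, and replace its $\ell$th coordinate by $x\in K_\ell$. Since $\Phi\le I$, with equality at $\theta$,

$$\mu_\ell(x)-\mu_\ell(\theta_\ell)\le\omega(\rho(x,\theta_\ell)).$$

Thus the restriction of $\mu_\ell$ to the projection of $\Theta$ is continuous. The lower bound in (26) gives the same conclusion for the projection of $\Gamma$. Both projections are compact, so $\mu_\ell$ is uniformly continuous on their union $K'_\ell$.

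Cover $K_\ell$ by finitely many nonempty open sets $U_j$ of diameter at most $r$, with a subordinate partition of unity $\chi_j$. Choose $x_j\in U_j$, taking $x_j\in K'_\ell$ whenever $U_j$ meets $K'_\ell$. Define

$$\tilde\mu_\ell=\sum_j\mu_\ell(x_j)\chi_j,\qquad \tilde\Phi=\sum_\ell\tilde\mu_\ell .$$

The value $\tilde\Phi(q)$ is an average of values of $\Phi$ at points within distance $r$ of $q$. Hence

$$-\kappa J-\omega(r)\le\tilde\Phi\le I+\omega(r).$$

Moreover, $\tilde\mu_\ell\to\mu_\ell$ uniformly on $K'_\ell$ as $r\to0$. So the continuous additive function $\tilde\Phi$ satisfies (26) up to a uniformly vanishing error.

Integrating it against (12) and letting $r\to0$ gives (20) with $e=1$ and $R=R^*$. By (11), $e_\kappa\ge1$. The reverse inequality follows from (8). ∎

### C. Proof of Theorem 3

Suppose that $Q$ has marginals $q$, and let $q'\in K$. Coupling each coordinate maximally gives a distribution with marginals $q'$ whose total variation distance from $Q$ is at most $\sum_\ell\|q_\ell-q'_\ell\|_{\rm TV}$. The divergence $D(Q\|P)$ is uniformly continuous for $P\in\Gamma'\cup\Theta'$. Therefore $I$ and $J$ are continuous, and they vanish exactly on $\Gamma$ and $\Theta$. Lemma 1 and Appendix B use only these properties and compactness.

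For the converse, run the test on i.i.d. samples from a distribution $Q$ that attains the minimum in (17). Condition (5) depends only on each sensor's marginal law. Hence (19) still holds, and part 1 of Appendix A applies with $D(Q\|P)$ in place of $D(q\|\gamma)$. The same holds for $J$.

For achievability, take the potentials of Lemma 1, a small $\eta>0$, a large block length $n$, and vote weight $a=\eta n$. After each block, sensor $\ell$ computes the empirical distribution $\hat q_\ell$ of that block and sets $k_\ell=\lfloor\mu_\ell(\hat q_\ell)/\eta\rfloor$. It erases the samples and sends $|k_\ell|$ bits with the sign of $k_\ell$, one per time step, during the next block. The number of bits per block is bounded independently of $n$.

The block contributions $X=a\sum_\ell k_\ell$ are bounded and i.i.d., and

$$|X-n\Phi(\hat q)|\le L\eta n.$$

Choose $\lambda>1$ and $\zeta>0$ with $\lambda\Phi\le I-\zeta$, and let $Y$ be the size of the joint alphabet. Under $P\in\Gamma'$, a joint type $Q$ has probability at most $e^{-nD(Q\|P)}$, and there are at most $(n+1)^Y$ types. Thus

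$$\mathbb E_Pe^{\lambda X}\le(n+1)^Ye^{-n(\zeta-\lambda L\eta)}\le1$$

for small $\eta$ and large $n$.

At all times, $V_t$ differs from a partial sum of the block contributions by at most a constant. The maximal inequality therefore gives $\mathbb P_P(\delta=1)\le C_2e^{-\lambda A}\le\alpha$ for large $A$. The other error probability is bounded in the same way, using $-\Phi/\kappa<J$.

Finally, uniformly in the true distribution, $\mathbb EX/n$ is within $L\eta+o(1)$ of the value of $\Phi$ at its marginals as $n\to\infty$. Each block's bits are delivered by the end of the next block. Wald's identity for the block sums and the strict inequalities (9) now give (13). The tests are regular by the strong law of large numbers. ∎
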